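\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\obsdata}{\mathsf{d}}
\newcommand{\R}{\mathbb{R}}

\title{A sign argument for measure flow recovery from localized sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We give a short proof of the main recovery result of Mis and de Hoop for measure flows in an $m$-dimensional Bayes Hilbert subspace. It states that $m+1$ static bump sensors observe the state uniformly, and that one moving sensor makes the joint transport--observability form coercive along any given path.
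    The proof rests on one fact: there are $m+1$ fixed balls such that every nonzero density variation within the model has a constant sign, with a uniform margin, on one of them. A sensor placed in that ball sees the variation without cancellation. This replaces the point-sensor limit and both matrix perturbation arguments of the original proof.

    We also prove the lift to approximate ambient recovery, under a weaker stability hypothesis than the original one. The same sign argument shows that a rapidly moving sensor always satisfies this weaker hypothesis.
\end{abstract}
\tableofcontents

\section{Introduction}

We consider an evolving probability density
\[
    r_{a(t)}(x)\propto \exp\bigl(a(t)\cdot\phi(x)\bigr),
    \qquad \phi=(\phi_1,\dots,\phi_m),
\]
observed only through its averages against narrow bumps. The main result of Mis and de Hoop \cite{MdH} is that suitably placed bumps make the coefficient path $a$ observable. They state it in four parts, and we prove all four.

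\begin{center}
    \begin{tabular}{lll}
        Statement & In \cite{MdH} & Here \\ \hline
        $m+1$ static sensors give a uniformly positive Gramian & Theorem 5.13 & Theorem~\ref{thm:static} \\
        One moving sensor gives a positive averaged Gramian & Theorem 5.17 & Theorem~\ref{thm:moving} \\
        The joint form is then coercive & Theorem 5.19 & Theorem~\ref{thm:coercive} \\
        Stable reduced reconstructions lift to the ambient space & Theorems 5.25, 5.26 & Theorem~\ref{thm:lift}
    \end{tabular}
\end{center}

The original argument works with matrices. It introduces the sensing matrix of ideal point sensors, computes its rank, and bounds its least singular value by continuity and compactness in the state. It then proves that the true sensing matrices converge uniformly to the ideal ones, and transfers the bound by perturbation. A second matrix perturbation, in time, treats the moving sensor. Coercivity is obtained by contradiction along a subsequence.

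We work with one direction $\alpha\in\R^m$ at a time, and let the sensor that detects it depend on $\alpha$. The variation of the density in that direction is
\[
    r_a\,(\alpha\cdot\phi-\beta),
    \qquad \beta=\int\alpha\cdot\phi\;r_a\,\d x .
\]
The state enters only through a positive weight and a constant $\beta$. Whatever $\beta$ is, the function $\alpha\cdot\phi-\beta$ keeps one sign and stays away from zero on one of $m+1$ fixed balls. Its integral against a positive weight on that ball is therefore large, and we never need to approximate its value. Static and moving observability both follow from this one scalar inequality. Coercivity then follows from the triangle inequality, with an explicit constant.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:observability} proves the sign lemma and the three observability theorems. Section~\ref{sec:ambient} proves the lifted estimate and adds a nonlinear stability bound. No result of \cite{MdH} is used.

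\subsection{Related work}

Bayes Hilbert spaces were introduced in \cite{BEP}. The sensing model and the statements listed above are due to \cite{MdH}, which contains the only earlier proof we know of. We keep its experimental design: sensors sit at unisolvent points for $1,\phi_1,\dots,\phi_m$, and a moving sensor cycles through those points. Our contribution is the argument that this design works. The lifting step is the standard Tikhonov comparison \cite{EHN}, as in \cite{MdH}, and we only shorten it.

The sign lemma is built from classical ideas in interpolation. Finite-dimensional function spaces have stable sets of interpolation nodes \cite{MRT}, and norming sets survive small displacements of their points \cite{PV}. Interpolation from averages over segments and balls is studied in \cite{BErb,BEle}. A familiar device in that subject is that a continuous function with zero average on a connected set must vanish there somewhere. We use a quantitative form of it, which has the advantage of being insensitive to an unknown positive weight.

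Scanning sensors have a long history in the observation of parabolic equations; see \cite{Kha}. For conservative equations, de Hoop, Kykk\"anen and Tr\'elat \cite{dHKT} also realize a static design by rapid switching. General Lipschitz stability results for finite-dimensional unknowns and finitely many measurements are given in \cite{AS}. The use of an oscillation bound on short intervals in Proposition~\ref{prop:nonlinear} is borrowed from irregular sampling theory \cite{Gro}.

\section{Finite-dimensional Bayes Hilbert models}
\label{sec:setting}

We use the standing setting of \cite[Sections 4.1 and 5.1]{MdH}. The domain $\Omega\subset\R^d$ is bounded, connected and Lipschitz, $\nu_0$ is normalized Lebesgue measure, and $L^2_0(\nu_0)$ is the space of mean-zero functions in $L^2(\nu_0)$. A bounded $h\in L^2_0(\nu_0)$ represents the probability measure $\rho_h\propto e^h\nu_0$.

\subsection{Reduced states}

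Let $\phi_1,\dots,\phi_m\in H^s(\Omega)\cap L^2_0(\nu_0)$, with $s>d$, be a basis of a subspace $V_m$. By Sobolev embedding, $\phi$ is bounded and continuous. For $a\in\R^m$, put
\[
    h(a):=a\cdot\phi,
    \qquad
    r_a:=\frac{\d\rho_{h(a)}}{\d x}=\frac{e^{a\cdot\phi}}{\int_\Omega e^{a\cdot\phi}\,\d x},
    \qquad
    c(a):=\int_\Omega\phi\,r_a\,\d x .
\]
Differentiation under the integral shows that $c$ is smooth and that
\begin{equation}
    \label{eq:score}
    \nabla_a\log r_a=\phi-c(a).
\end{equation}
Fix a compact set $U\subset\R^m$. Since $a\cdot\phi$ is bounded on $U\times\Omega$, there is $c_\rho>0$ with $r_a\ge c_\rho$ for all $a\in U$. We write $\mathcal A_m(U)$ for the paths in $H^1(0,T;\R^m)$ with values in $U$, and always take their continuous representatives.

\subsection{Localized sensors}

\begin{assumption}[Sensor region and kernel]
    \label{ass:sensors}
    The sensor region $K\subset\Omega$ is compact, and $1,\phi_1,\dots,\phi_m$ are linearly independent on $K$. The kernel is $\kappa_\delta=\delta^{-d}\kappa_0(\cdot/\delta)$, where $\kappa_0\in C_c^\infty(B(0,1))$ is nonnegative with integral one.
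\end{assumption}

A sensor at $z$ reports
\[
    \mathcal G(z,a):=\int_\Omega\kappa_\delta(x-z)\,r_a(x)\,\d x .
\]
By \eqref{eq:score}, its differential in $a$ is the row vector $M(z,a)$ given by
\begin{equation}
    \label{eq:row}
    M(z,a)\alpha
    =\int_\Omega\kappa_\delta(x-z)\,r_a(x)\;\alpha\cdot\bigl(\phi(x)-c(a)\bigr)\,\d x
    =\Cov_{\rho_{h(a)}}\bigl(\kappa_\delta(\cdot-z),h(\alpha)\bigr).
\end{equation}
An \emph{admissible trajectory} is a path $y\in H^1(0,T;\R^d)$ with values in $K$. Its \emph{averaged Gramian} along $a\in\mathcal A_m(U)$ is
\[
    \overline G_y[a]:=\int_0^T M(y(t),a(t))^\top M(y(t),a(t))\,\d t .
\]

\subsection{The joint transport--observability form}

The transport tensor is the symmetric matrix $H(a)$ with $\alpha^\top H(a)\alpha=\int_\Omega|\nabla\psi|^2r_a\,\d x$, where $\psi$ is a weak solution of
\[
    -\nabla\cdot(r_a\nabla\psi)=r_a\,\alpha\cdot(\phi-c(a))
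\]
with zero boundary flux. This formula plays no role below: the proofs apply to any continuous field $H$ of positive semidefinite matrices. For $\alpha\in H^1(0,T;\R^m)$, the \emph{joint form} is
\[
    Q_y[a](\alpha):=\int_0^T|M(y(t),a(t))\alpha(t)|^2\,\d t
    +\int_0^T\dot\alpha(t)^\top H(a(t))\dot\alpha(t)\,\d t .
\]
Throughout, $|\cdot|$ is the Euclidean norm. An unmarked $\|\cdot\|$ is the $L^2$ norm on $(0,T)$, with the $L^2(\nu_0)$ norm in space for function-valued paths.

\section{Reduced observability}
\label{sec:observability}

\subsection{Detectability without cancellation}

We first choose the sensor locations. The following lemma is the core of the paper.

\begin{lemma}[Sign lemma]
    \label{lem:sign}
    Under Assumption~\ref{ass:sensors}, there are points $z_0,\dots,z_m\in K$ and numbers $\varepsilon,\delta_0>0$ such that the balls $B_j:=B(z_j,\delta_0)$ lie in $\Omega$ and the following hold.
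    \begin{enumerate}
        \item[(i)] For every $\alpha\in\R^m$ and $\beta\in\R$, there are an index $j$ and a sign such that
              \[
                  \pm(\alpha\cdot\phi-\beta)\ge2\varepsilon|\alpha|
                  \qquad\text{throughout }B_j .
              \]
        \item[(ii)] For every $\alpha\in\R^m$ and $a\in U$, there is an index $j$ such that
              \[
                  |M(z_j,b)\alpha|\ge c_\rho\varepsilon|\alpha|
              \]
              for all $0<\delta<\delta_0$ and all $b\in U$ with $|c(b)-c(a)|\le\varepsilon$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    By linear independence, no nonzero vector is orthogonal to every $(1,\phi(z))$, $z\in K$. Hence we can choose $z_0,\dots,z_m$ so that the vectors $(1,\phi(z_j))$ form a basis of $\R^{m+1}$. Then $\max_j|\alpha\cdot\phi(z_j)-\beta|$ is a norm in $(\alpha,\beta)$, so it is at least $3\varepsilon|\alpha|$ for some fixed $\varepsilon>0$. Take $\delta_0$ so small that $B_j\subset\Omega$ and $|\phi-\phi(z_j)|\le\varepsilon$ on $B_j$ for each $j$. An index attaining the maximum satisfies (i).

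    For (ii), apply (i) with $\beta=\alpha\cdot c(a)$. Replacing $c(a)$ by $c(b)$ costs at most $\varepsilon|\alpha|$, so
    \[
        \pm\,\alpha\cdot(\phi-c(b))\ge\varepsilon|\alpha|
        \qquad\text{on }B_j .
    \]
    In \eqref{eq:row} this function is integrated against $\kappa_\delta(\cdot-z_j)\,r_b$, which is nonnegative, supported in $B_j$, and of mass at least $c_\rho$.
\end{proof}

We fix these points and constants, and set $\sigma_*:=(c_\rho\varepsilon)^2$.

\subsection{Instantaneous observability with static sensors}

\begin{theorem}[Uniform observability by $m+1$ static sensors]
    \label{thm:static}
    Under Assumption~\ref{ass:sensors}, let $M^\delta(a)$ be the $(m+1)\times m$ matrix with rows $M(z_j,a)$. Then
    \[
        M^\delta(a)^\top M^\delta(a)\succeq\sigma_*I_m
        \qquad\text{for all }a\in U\text{ and }0<\delta<\delta_0 .
    \]
    In particular, $M^\delta(a)$ has rank $m$.
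\end{theorem}

\begin{proof}
    By Lemma~\ref{lem:sign}(ii) with $b=a$, some entry of $M^\delta(a)\alpha$ has square at least $\sigma_*|\alpha|^2$.
\end{proof}

\subsection{Pathwise observability with one moving sensor}

\begin{assumption}[Connected sensor region]
    \label{ass:connected}
    Any two points of $K$ are joined by an $H^1$ curve in $K$.
\end{assumption}

Concatenating such curves gives a $1$-periodic, locally $H^1$ curve $\gamma$ in $K$ which, in each period, rests at every $z_j$ for time $1/(2(m+1))$ and travels for the remaining half. For $\tau=T/N$ with $N\in\mathbb N$, define the admissible trajectory
\[
    y_\tau(t):=\gamma(t/\tau).
\]
We call the $N$ intervals $[n\tau,(n+1)\tau]\subset[0,T]$ its \emph{laps}.

\begin{theorem}[Observability by a single moving sensor]
    \label{thm:moving}
    Under Assumptions~\ref{ass:sensors} and~\ref{ass:connected}, let $a\in\mathcal A_m(U)$. For all sufficiently small $\tau=T/N$ and all $0<\delta<\delta_0$,
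    \[
        \overline G_{y_\tau}[a]\succeq\frac{T\sigma_*}{2(m+1)}\,I_m .
    \]
\end{theorem}

\begin{proof}
    By uniform continuity, take $\tau$ so small that $|c(a(t))-c(a(t'))|\le\varepsilon$ whenever $|t-t'|\le\tau$. Fix $\alpha\in\R^m$ and a lap. Lemma~\ref{lem:sign}(ii), applied to the state at the start of the lap, gives $j$ with $|M(z_j,a(t))\alpha|^2\ge\sigma_*|\alpha|^2$ during the whole lap. The sensor rests at $z_j$ for time $\tau/(2(m+1))$. Integrate over this rest and sum over the laps.
\end{proof}

The transport term extends this bound from constant to time-dependent perturbations. The next statement applies to any admissible trajectory.

\begin{theorem}[Coercivity of the joint form]
    \label{thm:coercive}
    Let $a\in\mathcal A_m(U)$ and let $y$ be admissible. Suppose that $H\succeq c_{\mathrm{tr}}I_m$ on $U$ with $c_{\mathrm{tr}}>0$, and that $\overline G:=\overline G_y[a]$ has least eigenvalue $\sigma>0$. Then
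    \[
        Q_y[a](\alpha)\ge\frac{\sigma}{T\bigl(1+T\tr\overline G/c_{\mathrm{tr}}\bigr)}\,\|\alpha\|^2
        \qquad\text{for all }\alpha\in H^1(0,T;\R^m).
    \]
\end{theorem}

\begin{proof}
    Write $M(t):=M(y(t),a(t))$, so that $\|M\|^2=\tr\overline G$. Fix $t_0\in[0,T]$. Since $|\alpha(t)-\alpha(t_0)|\le\sqrt T\,\|\dot\alpha\|$, the triangle and Cauchy--Schwarz inequalities give
    \[
        \sqrt\sigma\,|\alpha(t_0)|
        \le\|M(\cdot)\,\alpha(t_0)\|
        \le\|M\alpha\|+\bigl(T\tr\overline G\bigr)^{1/2}\|\dot\alpha\|
        \le\Bigl(1+\frac{T\tr\overline G}{c_{\mathrm{tr}}}\Bigr)^{1/2}Q_y[a](\alpha)^{1/2}.
    \]
    Square and integrate in $t_0$.
\end{proof}

\begin{remark}[Comparison of hypotheses]
    Every hypothesis above, including the lower bound on $H$, is also made in \cite{MdH}. Continuity of $\phi$ in a neighborhood of $K$ comes from the standing inclusion $V_m\subset H^s(\Omega)$, and the original proof uses it too. Of the densities, we used only a lower bound near $K$ and the continuity of $c$. The proofs therefore also cover a nonuniform reference measure under conditions (2) and (3) of \cite[Theorem 5.13]{MdH}, namely joint continuity of $r_a(x)$ and $r_a\ge c_\rho$ on $K$. One only has to halve $c_\rho$ and shrink $\delta_0$.
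\end{remark}

\section{Approximate ambient reconstruction}
\label{sec:ambient}

We now turn to reconstruction from noisy data generated by a path that need not lie in $V_m$. For a path $h\in H^1(0,T;L^2_0(\nu_0))$ of bounded states, put
\[
    \mathcal G^y[h](t):=\int_\Omega\kappa_\delta(x-y(t))\,\d\rho_{h(t)}(x),
    \qquad
    \|h\|_{\mathfrak H}^2:=\|h\|^2+\|\dot h\|^2 .
\]
Let $P_m$ be the $L^2(\nu_0)$-orthogonal projection onto $V_m$, and write $\mathcal G_m^y[a]:=\mathcal G^y[h(a)]$. Given $\lambda,\mu>0$ and data $\obsdata\in L^2(0,T)$, the reduced penalty and Tikhonov functional are
\[
    \mathcal R[a]:=\frac\lambda2\int_0^T\dot a^\top H(a)\dot a\,\d t+\frac\mu2\|h(a)\|_{\mathfrak H}^2,
    \qquad
    \mathcal J[a]:=\frac12\|\mathcal G_m^y[a]-\obsdata\|^2+\mathcal R[a].
\]

\subsection{Lifting reduced minimizers}

Theorems 5.25 and 5.26 of \cite{MdH} assume the stability estimate \eqref{eq:stability} below without its last term $\mathcal R[a^\dagger]$. The next theorem therefore contains both, with the same constants.

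\begin{theorem}[Reduced and ambient reconstruction]
    \label{thm:lift}
    Let $y$ be admissible and $a^\dagger\in\mathcal A_m(U)$. Suppose that, for all $a\in\mathcal A_m(U)$,
    \begin{equation}
        \label{eq:stability}
        \|h(a)-h(a^\dagger)\|^2
        \le C_{\mathrm{stab}}\Bigl(\|\mathcal G_m^y[a]-\mathcal G_m^y[a^\dagger]\|^2+\mathcal R[a]+\mathcal R[a^\dagger]\Bigr).
    \end{equation}
    Then every minimizer $\hat a$ of $\mathcal J$ on $\mathcal A_m(U)$ satisfies
    \begin{equation}
        \label{eq:reduced}
        \|h(\hat a)-h(a^\dagger)\|^2
        \le5C_{\mathrm{stab}}\Bigl(\|\obsdata-\mathcal G_m^y[a^\dagger]\|^2+\mathcal R[a^\dagger]\Bigr).
    \end{equation}
    Suppose also that $h(a^\dagger)=P_mh^\dagger$ for an ambient path $h^\dagger$ obeying the noise and Lipschitz bounds
    \[
        \|\obsdata-\mathcal G^y[h^\dagger]\|\le\eta,
        \qquad
        \|\mathcal G^y[h^\dagger]-\mathcal G^y[P_mh^\dagger]\|\le L\|(I-P_m)h^\dagger\|_{\mathfrak H}.
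    \]
    Then
    \begin{equation}
        \label{eq:ambient}
        \|h(\hat a)-h^\dagger\|
        \le\|(I-P_m)h^\dagger\|
        +\Bigl[5C_{\mathrm{stab}}\Bigl(\bigl(\eta+L\|(I-P_m)h^\dagger\|_{\mathfrak H}\bigr)^2+\mathcal R[a^\dagger]\Bigr)\Bigr]^{1/2}.
    \end{equation}
\end{theorem}

\begin{proof}
    Put $e:=\|\obsdata-\mathcal G_m^y[a^\dagger]\|$. The triangle inequality and minimality give
    \[
        \|\mathcal G_m^y[\hat a]-\mathcal G_m^y[a^\dagger]\|^2+\mathcal R[\hat a]
        \le2e^2+4\mathcal J[\hat a]
        \le2e^2+4\mathcal J[a^\dagger]
        =4e^2+4\mathcal R[a^\dagger].
    \]
    Inserting this in \eqref{eq:stability} proves \eqref{eq:reduced}. Under the further hypotheses, $e\le\eta+L\|(I-P_m)h^\dagger\|_{\mathfrak H}$, and \eqref{eq:ambient} follows from the triangle inequality through $P_mh^\dagger$.
\end{proof}

This completes the proof of the results listed in the introduction.

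\subsection{Nonlinear stability from the sign lemma}

The stability hypothesis is left as an assumption in \cite{MdH}. We close by verifying its weaker form \eqref{eq:stability} for the trajectories $y_\tau$. The point is that the log-ratio of two densities in the model again has the form $\alpha\cdot\phi-\beta$, so Lemma~\ref{lem:sign} applies without linearization.

\begin{proposition}[Global stability with one moving sensor]
    \label{prop:nonlinear}
    Under Assumptions~\ref{ass:sensors} and~\ref{ass:connected}, let $0<\delta<\delta_0$, $\tau=T/N$ and $D:=2\sup_\Omega|\phi|$. For all $a,b\in\mathcal A_m(U)$,
    \begin{equation}
        \label{eq:nonlinear}
        2\varepsilon\|a-b\|
        \le\frac{\sqrt{2(m+1)}}{c_\rho}\,\|\mathcal G_m^{y_\tau}[a]-\mathcal G_m^{y_\tau}[b]\|
        +D\tau\bigl(\|\dot a\|+\|\dot b\|\bigr).
    \end{equation}
    Consequently, if $\tau^2\le\mu$, then \eqref{eq:stability} holds for $y=y_\tau$ and every $a^\dagger\in\mathcal A_m(U)$, with $C_{\mathrm{stab}}$ depending only on $\Omega$, $\phi$, $K$ and $U$.
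\end{proposition}

\begin{proof}
    Put $u:=\mathcal G_m^{y_\tau}[a]-\mathcal G_m^{y_\tau}[b]$, $g:=|\dot a|+|\dot b|$ and $f_t:=\log r_{a(t)}-\log r_{b(t)}$. Then $f_t$ differs from $(a(t)-b(t))\cdot\phi$ by a constant in space, and $|\partial_tf_t|\le Dg(t)$ by \eqref{eq:score}.

    Fix a lap $I$, and apply Lemma~\ref{lem:sign}(i) to $f_{t_0}$, where $t_0$ maximizes $|a-b|$ on $I$. We obtain an index $j$ and a sign such that
    \[
        \pm f_t\ge q:=2\varepsilon\max_I|a-b|-D\int_Ig\,\d t
        \qquad\text{on }B_j,\text{ for all }t\in I .
    \]
    Suppose $q>0$. Both densities are at least $c_\rho$, so the mean value theorem gives $\pm(r_{a(t)}-r_{b(t)})\ge c_\rho q$ on $B_j$. Thus $|u|\ge c_\rho q$ while the sensor rests at $z_j$, and
    \[
        \sqrt\tau\,q\le\frac{\sqrt{2(m+1)}}{c_\rho}\,\|u\|_{L^2(I)} .
    \]
    This inequality is trivially true if $q\le0$. By the definition of $q$ and Cauchy--Schwarz,
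    \[
        2\varepsilon\|a-b\|_{L^2(I)}
        \le\frac{\sqrt{2(m+1)}}{c_\rho}\,\|u\|_{L^2(I)}+D\tau\|g\|_{L^2(I)} .
    \]
    Taking the $\ell^2$ norm over the laps proves \eqref{eq:nonlinear}.

    Finally, $|\alpha|$ and $\|h(\alpha)\|_{L^2(\nu_0)}$ are equivalent norms on $\R^m$. If $\tau^2\le\mu$, then $\tau^2\|\dot a\|^2\le C\,\mathcal R[a]$ for every path $a$, with $C$ depending only on $\Omega$ and $\phi$. Squaring \eqref{eq:nonlinear} with $b=a^\dagger$ gives \eqref{eq:stability}.
\end{proof}

\begin{remark}[Interpretation]
    The lap time in Theorem~\ref{thm:moving} depends on the true path through a modulus of continuity. The condition $\tau^2\le\mu$ does not involve the true path at all. Once $\mu$ is chosen, a single trajectory therefore gives the reconstruction bound \eqref{eq:reduced} over the whole class $\mathcal A_m(U)$, with no stability assumption.
\end{remark}

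\end{document}
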